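\documentclass[twoside]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithmic}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Entropy of Markov Trajectories Conditional on Partially Ordered States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kafsi, Grossglauser and Thiran computed the entropy of a trajectory of a finite Markov chain conditional on a sequence of intermediate states, and left open the case of an unordered set. We give an exact expression for any partial order in which repeated states are comparable. For a sequence of $l$ states in an $N$-state chain, it takes $\mathcal{O}(N^3+l)$ operations instead of $\mathcal{O}(lN^3)$. For a set, its size is exponential in $l$. Our main result replaces this dependence on $l$ by a dependence on a rank. For a rational chain and a sequence of unordered batches of states, we compute the conditional entropy to $b$ binary places in deterministic time $(n+b)^{\mathcal{O}(r+1)}$, where $n$ is the input size, given a recursive splitting of each batch across which the fundamental matrix has rank at most $r$. Ordered sequences have $r=0$. For arbitrary batches, the time is polynomial if the transition matrix is a sum of two nonnegative matrices, one of bounded rank and one of bounded treewidth, and it is $(n+b)^{\mathcal{O}(\sqrt N)}$ if the chain is planar. Without the rank bound the problem is NP-hard, and for general partial orders it is \#P-hard even on a star.
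\end{abstract}

\IEEEPARstart{T}{he} entropy of the path that a Markov chain follows between two given states was put in closed form by Ekroot and Cover~\cite{EC}. Kafsi, Grossglauser and Thiran~\cite{KGT} then determined how much entropy remains once a sequence of $l$ intermediate states is revealed. Their main theorem cuts the trajectory at these states and transforms the chain once for each piece, which costs $\mathcal{O}(lN^3)$ operations for a chain with $N$ states. The argument needs the order of the states, and they left open the problem of conditioning on an unordered set.

The order is often known only in part. Suppose that a traveller's check-ins carry a date but no time of day. An observer then knows that Monday's locations came before Tuesday's, but cannot order those of a single day. The information is a sequence of unordered batches. Batches of size one give the problem solved in~\cite{KGT}, and a single batch gives the problem left open there.

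A standard approach is to enlarge the state so that it records the locations already seen, as in the dynamic program of Held and Karp~\cite{HK}, and to compute the entropy of the resulting weighted automaton~\cite{CMRR}. For a set, this multiplies the number of states by $2^l$. Direct simulation is no substitute, because the conditioning event can be exponentially unlikely. The closest results that we know of concern the cover time. Feige and Zeitouni~\cite{FZ} approximate it within a factor $1\pm\epsilon$ for the simple random walk on a tree, in time polynomial in $N/\epsilon$. For other chains on trees, their running time depends polynomially on the cover and return time itself. Aghazadeh~\cite{Agh} proves that computing the cover time of a general graph is \#P-hard.

We first extend the theorem of~\cite{KGT} to partial orders (Theorem~\ref{thm:exact}). The recursion is of the standard kind just described. What we add is that one matrix inversion of size $N$ serves all of its steps. Our main result (Theorem~\ref{thm:main}) treats sequences of batches of any size in a rational chain. Its running time is polynomial in the input size and in the number of digits required, with an exponent that is linear in a rank parameter of the batches. The parameter is zero in the setting of~\cite{KGT}, and it can be bounded even when the transition graph is complete. Nothing is assumed about reversibility, mixing or hitting times.

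Several ingredients are borrowed. The parameter is the rank-width of Oum and Seymour~\cite{OS1}, in the two-sided form of Kant\'e and Rao~\cite{KR}, applied to a real matrix. Barvinok exploited low rank to compute permanents~\cite{Bar1} and developed the use of Taylor truncation in zero-free regions~\cite{Bar2}. Pruning a measure while preserving chosen moments is the recombination method of Litterer and Lyons~\cite{LL}, and pruning the tables of a dynamic program by linear algebra appears in~\cite{BCKN}. The main new step is Lemma~\ref{lem:approx}, which identifies a small family of moments that suffices for every chain.

\section{The Model}
\label{sec:model}
Let $P$ be the transition matrix of a Markov chain (MC) with $N$ states, and let $d$ be a state that can be reached from every other state. The random trajectory $T_{sd}=X_0X_1\ldots X_\tau$ starts at $X_0=s$ and stops at the first time $\tau\geq1$ at which it is in $d$. A \emph{path} has at least one step, and its probability $p(t)$ is the product of its transition probabilities. Logarithms are in base $2$, with $0\log0=0$, and $0^0=1$.

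We start the chain from a new copy of $s$ that has the same outgoing transitions and no incoming ones. This does not alter the law of the trajectory. From now on $s$ denotes the copy, so $s\neq d$ and $s$ is never revisited.

Let $V$ be the set of states other than $d$. Subscripts that are sets denote submatrices. With $Q=P_{VV}$ and $C_{ij}=-P_{ij}\log P_{ij}$ for $i,j\in V$, we put
\begin{equation*}
G=(I-Q)^{-1},\qquad G^+=G-I,\qquad K=GCG.
\end{equation*}
Here $G$ is the fundamental matrix. Expanding $G=\sum_{k\geq0}Q^k$ gives
\begin{equation}
\label{eq:sums}
G^+_{ij}=\sum_t p(t),\qquad K_{ij}=-\sum_t p(t)\log p(t),
\end{equation}
where $t$ ranges over the paths from $i$ to $j$ that stay in $V$. By \cite[Lemma~3]{KGT}, the unconditional entropy of the trajectory from $i\in V$ is $H_{id}=\sum_{k\in V}G_{ik}H(P_{k\cdot})$, where $H(P_{k\cdot})$ is the entropy of row $k$ of $P$.

\subsection{Patterns of Intermediate States}
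A \emph{pattern} is a partially ordered set $\Lambda$ with $l\geq1$ elements, each element $a$ carrying a label $u_a\in V\setminus\{s\}$, such that elements with equal labels are comparable. A trajectory \emph{matches} $\Lambda$ if there are times $0<\tau_a<\tau$ with $X_{\tau_a}=u_a$ for all $a$, and $\tau_a<\tau_{a'}$ whenever $a<a'$. Let $\mathcal{T}^\Lambda_{sd}$ be the set of matching trajectories, and put
\begin{equation*}
\alpha=\sum_{t\in\mathcal{T}^\Lambda_{sd}}p(t),\qquad
\beta=-\sum_{t\in\mathcal{T}^\Lambda_{sd}}p(t)\log p(t).
\end{equation*}
When $\alpha>0$, the quantity that we study is
\begin{equation}
\label{eq:H}
H_{sd|\Lambda}\equiv H(T_{sd}\,|\,T_{sd}\in\mathcal{T}^\Lambda_{sd})=\log\alpha+\beta/\alpha.
\end{equation}
A total order is a sequence in the sense of~\cite{KGT}, and an antichain is a set of states.

We call $\Lambda$ a \emph{sequence of batches} if it is partitioned into nonempty parts $\Lambda_1,\ldots,\Lambda_L$ such that every element of $\Lambda_k$ lies below every element of $\Lambda_{k+1}$, and two elements of the same part are comparable only if their labels agree. We write $U_k$ for the set of labels in $\Lambda_k$, and $m_k(u)$ for the multiplicity of $u$ there. Batch $k$ thus asks for at least $m_k(u)$ visits to each $u\in U_k$, in any order, after batch $k-1$ is complete.

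An example shows how sets differ from sequences. Take a star with leaves $u_0,\ldots,u_{l-1}$ and $d$. The walk starts at the centre and moves to $u_i$ with probability $2^{i-l}$ and to $d$ with probability $2^{-l}$. From a leaf it returns to the centre. It avoids $\{u_i:i\in A\}$ with probability $1/(1+\sum_{i\in A}2^i)$. By inclusion--exclusion, it visits every $u_i$ with probability
\begin{equation*}
\alpha=\sum_{k=1}^{2^l}\pm\frac1k .
\end{equation*}
Each prime in $(2^{l-1},2^l]$ divides exactly one of these $k$, so it divides the reduced denominator of $\alpha$. By the prime number theorem, this denominator has $\Omega(2^l)$ digits. Even on a star, then, $\alpha$ cannot be written as a fraction in polynomial time. For this reason our main theorem computes a prescribed number of digits.

\section{The Entropy Conditional on a Pattern}
We begin with the pieces into which a matching trajectory will be cut. For $M\subseteq V$, $i\in V$ and $j\in M$, consider the paths from $i$ to $j$ with no intermediate state in $M\cup\{d\}$. Let $f^M_{ij}$ be the sum of $p(t)$, and $e^M_{ij}$ the sum of $-p(t)\log p(t)$, over these paths.

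\begin{lemma}
\label{lem:pieces}
For every nonempty $M\subseteq V$, we have $(I-f^M_{MM})G_{MM}=I$, and for every $i\in V$,
\begin{align}
f^M_{iM}&=G^+_{iM}(G_{MM})^{-1},\label{eq:f}\\
e^M_{iM}&=\left(K_{iM}-f^M_{iM}K_{MM}\right)(G_{MM})^{-1}.\label{eq:e}
\end{align}
\end{lemma}

\begin{IEEEproof}
Cut a path in $V$ from $i$ to $M$ at its first visit to $M$ after time $0$. What remains is either empty or an arbitrary path in $V$ between two states of $M$. Under concatenation, probabilities multiply and their logarithms add. Hence \eqref{eq:sums} gives
\begin{align*}
G^+_{iM}&=f^M_{iM}G_{MM},\\
K_{iM}&=e^M_{iM}G_{MM}+f^M_{iM}K_{MM}.
\end{align*}
Taken over all $i\in M$, the first identity reads $G_{MM}-I=f^M_{MM}G_{MM}$. So $G_{MM}$ is invertible, and the formulas follow.
\end{IEEEproof}

An \emph{ideal} of $\Lambda$ is a downward closed subset. For an ideal $J$, let $\partial J$ be the set of minimal elements of $\Lambda\setminus J$, and let $M(J)$ be the set of their labels. These labels are distinct, since $\partial J$ is an antichain. The \emph{scan} of a trajectory reads $X_1,X_2,\ldots$ and maintains an ideal $J$ of marked elements, initially empty. When it reads $u_a$ with $a\in\partial J$, it marks $a$.

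\begin{lemma}
\label{lem:scan}
A trajectory matches $\Lambda$ if and only if its scan marks every element.
\end{lemma}

\begin{IEEEproof}
If every element is marked, the marking times witness a match. Conversely, let $(\tau_a)$ witness a match. We show by induction along the order that $a$ is marked by time $\tau_a$. All elements below $a$ are marked by time $\tau_a-1$. So when $X_{\tau_a}=u_a$ is read, either $a$ is already marked, or it belongs to $\partial J$ and is marked then.
\end{IEEEproof}

The two lemmas yield an exact expression for every pattern.

\begin{theorem}
\label{thm:exact}
Let $\Lambda$ be a pattern with $\alpha>0$. Set $\alpha(\Lambda,i)=1$ and $\beta(\Lambda,i)=H_{id}$. For an ideal $J\neq\Lambda$, with $M=M(J)$ and $J_a=J\cup\{a\}$, set
\begin{align*}
\alpha(J,i)&=\sum_{a\in\partial J}f^M_{iu_a}\alpha(J_a,u_a),\\
\beta(J,i)&=\sum_{a\in\partial J}\left[e^M_{iu_a}\alpha(J_a,u_a)+f^M_{iu_a}\beta(J_a,u_a)\right].
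\end{align*}
Then
\begin{equation}
\label{eq:exact}
H_{sd|\Lambda}=\log\alpha(\emptyset,s)+\frac{\beta(\emptyset,s)}{\alpha(\emptyset,s)}.
\end{equation}
Once the ideals are listed, this takes $\mathcal{O}(N^3+w^3D)$ arithmetic operations and logarithms, where $w$ is the largest size of an antichain and $D\leq(1+l/w)^w$ is the number of ideals.
\end{theorem}

\begin{IEEEproof}
Consider the trajectories from $i$ to $d$ whose scan, started from $J$, marks every element. For $J=\Lambda$, these are all trajectories. For $J\neq\Lambda$, each of them splits uniquely into a path counted by $f^M_{iu_a}$, for some $a\in\partial J$, and a trajectory of the same kind for $(J_a,u_a)$. Every such concatenation occurs. By downward induction on $J$, the sums of $p(t)$ and of $-p(t)\log p(t)$ over these trajectories are $\alpha(J,i)$ and $\beta(J,i)$. Lemma~\ref{lem:scan} and \eqref{eq:H} give \eqref{eq:exact}.

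Computing $G$, $K$ and all $H_{id}$ costs $\mathcal{O}(N^3)$. Apart from $(\emptyset,s)$, we need $(J,i)$ only when $i$ labels a maximal element of $J$, which leaves at most $w$ values of $i$. As $|M(J)|\leq w$, Lemma~\ref{lem:pieces} handles each ideal in $\mathcal{O}(w^3)$ operations. Finally, Dilworth's theorem partitions $\Lambda$ into $w$ chains, of lengths $l_1,\ldots,l_w$. An ideal meets each chain in an initial segment, so $D\leq\prod_k(1+l_k)\leq(1+l/w)^w$.
\end{IEEEproof}

For a sequence $u_1\ldots u_l$, with $u_0=s$, the recursion unrolls to
\begin{equation*}
H_{sd|\Lambda}=\sum_{k=0}^{l-1}c(u_k,u_{k+1})+H_{u_ld},
\end{equation*}
where
\begin{equation*}
c(i,j)=\frac{K_{ij}}{G^+_{ij}}-\frac{K_{jj}}{G_{jj}}+\log\frac{G^+_{ij}}{G_{jj}}.
\end{equation*}
This evaluates \cite[Theorem~1]{KGT} in $\mathcal{O}(N^3+l)$ operations, without any transformed chain. For a set, however, $D=2^l$.

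\section{Entropy Computation}
\label{sec:comp}
To handle large batches, we measure how the two sides of a split of a batch interact. For $W\subseteq U\subseteq V\setminus\{s\}$, put
\begin{equation*}
\rho(W)=\rank G_{W,U\setminus W}+\rank G_{U\setminus W,W}.
\end{equation*}
A \emph{decomposition} of $U$ is a rooted binary tree whose leaves are the elements of $U$. We identify each node with the set $W$ of leaves below it. The \emph{rank} of the decomposition is the largest value of $\rho(W)$ over its nodes. It is at most $|U|$, and it is zero if $|U|=1$.

If $Q'$ is another matrix with fundamental matrix $G'$, then
\begin{equation}
\label{eq:resolvent}
G-G'=G(Q-Q')G'.
\end{equation}
A change of rank $k$ in $Q$ therefore changes the rank of a decomposition by at most $2k$. The copy $s$ lies on no path between states of $U$, so we disregard it when we speak of the structure of $Q$.

\begin{lemma}
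\label{lem:examples}
Suppose that $Q=Q_1+Q_2$, where both matrices are nonnegative, the undirected graph of the nonzero entries of $Q_1$ has a tree decomposition of width $k_1$, and $\rank Q_2\leq k_2$. Then every $U$ has a decomposition of rank at most $2(k_1+k_2+1)$. It can be obtained from the tree decomposition in polynomial time.
\end{lemma}

\begin{IEEEproof}
Root the tree decomposition. For each $u\in U$, attach a new leaf $\{u\}$ to a bag that contains $u$. Make the tree binary by duplicating bags, delete the subtrees that contain no new leaf, and suppress the nodes with one child. Each node $W$ of the result consists of the new leaves below some bag $\Sigma$.

The bags that meet a given path form a subtree. Hence every $Q_1$-path between $W$ and $U\setminus W$ meets $\Sigma$, possibly at an endpoint. Cutting at the first visit to $\Sigma$ factors each of the two corresponding blocks of $(I-Q_1)^{-1}$ through $\mathbb{R}^\Sigma$. Both have rank at most $k_1+1$, and \eqref{eq:resolvent} completes the proof.
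\end{IEEEproof}

\subsection{The Probability of Prescribed Visit Counts}
In this subsection $P$ may be substochastic, provided that $Q$ has spectral radius less than one. Lemma~\ref{lem:pieces} remains valid. Fix $U\subseteq V\setminus\{s\}$, and let $\nu_u(t)$ be the number of visits of $t$ to $u$. For $y\in[0,1]^U$, define
\begin{equation*}
Z(y)=\sum_t p(t)\prod_{u\in U}y_u^{\nu_u(t)},
\end{equation*}
where $t$ ranges over all trajectories from $s$ to $d$. One value of $Z$ is found by solving a linear system. The probability of visiting all of $U$ is a signed sum of the $2^{|U|}$ values of $Z$ on $\{0,1\}^U$. Our aim is to shorten such sums.

Fix a nonempty $W\subseteq U$, and write $y=(y',y'')$ with $y'\in[0,1]^W$. Put $R=(U\setminus W)\cup\{s\}$ and $R^+=R\cup\{d\}$. For $i\in R$ and $j\in R^+$, let $x_{ij}(y')$ be the sum of $p(t)\prod_{u\in W}y_u^{\nu_u(t)}$ over the paths from $i$ to $j$ with no intermediate state in $R^+$. The matrix $x(\vect1)$ is substochastic, and $I-x(\vect1)_{RR}$ is invertible by Lemma~\ref{lem:pieces}. Define
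\begin{equation*}
\Delta(y')=x(\vect1)-x(y'),\qquad \lambda_i(y')=\sum_{j\in R^+}\Delta_{ij}(y').
\end{equation*}
The entries of $\Delta$ are nonnegative, and $0\leq\lambda_i\leq1$.

\begin{lemma}
\label{lem:factor}
There are matrices $A$ and $B$, independent of $y'$, such that
\begin{equation*}
\Delta(y')=A\,\Xi(y')\,B,
\end{equation*}
where $\Xi(y')$ has size $\rho_1\times\rho_2$ and $\rho_1+\rho_2\leq\rho(W)+2$. For rational $P$ and $y'$, the three matrices are rational and computable in polynomial time.
\end{lemma}

\begin{IEEEproof}
Let $S=U\cup\{s\}$. For $i\in S$ and $j\in S\cup\{d\}$, let $\hat P_{ij}$ be the total probability of the paths from $i$ to $j$ with no intermediate state in $S\cup\{d\}$. By Lemma~\ref{lem:pieces}, $(I-\hat P_{SS})G_{SS}=I$. The off-diagonal blocks of this identity are
\begin{align*}
\hat P_{WR}G_{RR}&=(I-\hat P_{WW})G_{WR},\\
\hat P_{RW}G_{WW}&=(I-\hat P_{RR})G_{RW}.
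\end{align*}
Since $G_{RR}$ and $G_{WW}$ are invertible, $\rank\hat P_{WR}\leq\rank G_{WR}$ and $\rank\hat P_{RW}\leq\rank G_{RW}$. Column $s$ of $G_{WR}$ is zero, while row $s$ and column $d$ each add at most one to a rank. So there are factorizations $\hat P_{RW}=AA'$ and $\hat P_{WR^+}=B'B$ whose inner dimensions $\rho_1,\rho_2$ sum to at most $\rho(W)+2$.

Let $Y=\diag(y')$. Summing over the successive visits to $W$ gives
\begin{equation*}
x(y')=\hat P_{RR^+}+\hat P_{RW}Y(I-\hat P_{WW}Y)^{-1}\hat P_{WR^+}.
\end{equation*}
We can therefore take
\begin{equation*}
\Xi(y')=A'\left[(I-\hat P_{WW})^{-1}-Y(I-\hat P_{WW}Y)^{-1}\right]B'.
\end{equation*}
All these matrices are obtained by Gaussian elimination.
\end{IEEEproof}

We now attach two kinds of data to $y'$. Its \emph{signature} is the vector $\kappa\in\mathbb{R}^R$ in which $\kappa_i=0$ if $\lambda_i=0$, and otherwise $\kappa_i$ is the least number of the form $2^{-j}$, $j\geq0$ an integer, with $\kappa_i\geq\lambda_i$. Thus
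\begin{equation}
\label{eq:sig}
\lambda_i\leq\kappa_i\leq2\lambda_i.
\end{equation}

Next, let $\Xi^{[j]}$ denote the $j$th symmetric power of a matrix $\Xi$. Its rows and columns are indexed by multi-indices $\vect a$ and $\vect c$ of total degree $j$, and its $(\vect a,\vect c)$ entry is the coefficient of $\zeta^{\vect c}$ in $(\Xi\zeta)^{\vect a}$, where $\zeta$ is a vector of variables. The definition gives $(\Xi\Theta)^{[j]}=\Xi^{[j]}\Theta^{[j]}$. When $\Xi\Theta$ is square, MacMahon's master theorem~\cite{Mac} is therefore the identity of formal power series
\begin{equation}
\label{eq:mac}
\frac1{\det(I-z\Xi\Theta)}=\sum_{j\geq0}z^j\tr\left(\Xi^{[j]}\Theta^{[j]}\right).
\end{equation}
A \emph{feature of order $q$} is a minor of $\Xi(y')$ multiplied by an entry of $\Xi(y')^{[j]}$ for some $j\leq q$, regarded as a function of $y'$. The empty minor equals $1$, so the constant $1$ is a feature. There are at most $2^{\rho_1+\rho_2}$ minors and at most $(q+1)^{\rho_1+\rho_2}$ pairs $(\vect a,\vect c)$. The number of features is thus at most
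\begin{equation}
\label{eq:features}
(2q+2)^{\rho(W)+2}.
\end{equation}
Using all monomials in the entries of $\Xi$ would instead give an exponent quadratic in $\rho(W)$.

\begin{lemma}
\label{lem:approx}
For each signature $\kappa$, each $y''\in[0,1]^{U\setminus W}$ and each $q\geq0$, there is a linear combination $\ell$ of the features of order $q$ such that
\begin{equation*}
|Z(y',y'')-\ell(y')|\leq5\,(5/6)^q
\end{equation*}
for all $y'\in[0,1]^W$ with signature $\kappa$.
\end{lemma}

\begin{IEEEproof}
Let $y'$ have signature $\kappa$, and put $y_s=y_d=1$. For complex $z$, consider the equations $g_d=1$ and
\begin{equation}
\label{eq:system}
\bigl(1+(1-z)\kappa_i\bigr)g_i=\sum_{j\in R^+}\bigl(x_{ij}(\vect1)-z\Delta_{ij}\bigr)y_jg_j
\end{equation}
for $i\in R$. At $z=0$, they depend on $y'$ only through $\kappa$. At $z=1$, they are the equations obtained by cutting trajectories at their next visit to $R^+$, and they have a solution with $g_s=Z(y',y'')$.

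We first show that for $|z|\leq6/5$ the solution is unique and satisfies $|g_s|\leq1$. Put $\omega=1-z$. The coefficients on the right of \eqref{eq:system} equal $(x_{ij}(y')+\omega\Delta_{ij})y_j$, so their moduli sum to at most
\begin{equation}
\label{eq:right}
1-\lambda_i+|\omega|\lambda_i.
\end{equation}
The condition $|1-\omega|^2\leq36/25$ means that $2\operatorname{Re}\omega\geq|\omega|^2-11/25$. With \eqref{eq:sig}, this gives
\begin{equation}
\label{eq:left}
|1+\omega\kappa_i|\geq1+\kappa_i\operatorname{Re}\omega\geq1+\tfrac12|\omega|^2\lambda_i-\tfrac{11}{25}\lambda_i.
\end{equation}
The last expression is positive, and it exceeds \eqref{eq:right} by
\begin{equation*}
\lambda_i\left(\tfrac12(|\omega|-1)^2+\tfrac3{50}\right).
\end{equation*}
Dividing by $1+\omega\kappa_i$, we can thus write \eqref{eq:system} as $g_i=\sum_j\Gamma_{ij}g_j$, where the matrix $|\Gamma|$ of moduli is substochastic. Its row $i$ sums to less than one if $\lambda_i>0$, and is bounded entrywise by row $i$ of $x(\vect1)$ if $\lambda_i=0$.

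If $|\Gamma|_{RR}$ had spectral radius one, its restriction to some nonempty $R_0\subseteq R$ would be stochastic. Then $\lambda_i=0$ on $R_0$, and $x(\vect1)$ would be stochastic on $R_0$ too. This is impossible, since $I-x(\vect1)_{RR}$ is invertible. The unique solution is therefore $g_R=\sum_{k\geq0}(\Gamma_{RR})^k\Gamma_{Rd}$. Its entries are bounded in modulus by the probabilities of absorption at $d$ under $|\Gamma|$, hence by one.

It follows that $g_s$ is a rational function of $z$ that is bounded by one on the disc $|z|\leq6/5$. By Cauchy's inequality, its Taylor coefficients at $0$ satisfy $|c_j|\leq(5/6)^j$. Consequently,
\begin{equation*}
\Bigl|Z(y',y'')-\sum_{j=0}^qc_j\Bigr|\leq5\,(5/6)^q.
\end{equation*}

It remains to express $c_0,\ldots,c_q$ through the features. By Lemma~\ref{lem:factor}, the matrix of the whole system, including the equation $g_d=1$, has the form
\begin{equation*}
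\Psi(z)+z\tilde A\,\Xi\,\tilde B.
\end{equation*}
Here $\tilde A$ is $A$ with a zero row added for $d$, $\tilde B=B\diag(y_j)_{j\in R^+}$, and $\Psi(z)$ is affine in $z$. These three matrices depend only on $\kappa$ and $y''$, and $\Psi(0)$ is invertible by the case $z=0$ above.

By Cramer's rule, $g_s$ is a cofactor of the system matrix divided by its determinant. Expand the cofactor as a minor of a sum of two matrices, and apply the Cauchy--Binet formula to the minors of $\tilde A\Xi\tilde B$. This writes it as a linear combination of the minors of $\Xi$, with coefficients that are polynomials in $z$ independent of $\Xi$. The determinant equals
\begin{equation*}
\det\Psi(z)\cdot\det\bigl(I-z\Xi\Theta(z)\bigr),
\end{equation*}
where $\Theta(z)=-\tilde B\Psi(z)^{-1}\tilde A$. Both $\Theta(z)$ and $1/\det\Psi(z)$ are power series independent of $\Xi$. Now apply \eqref{eq:mac}. Its terms with $j>q$ do not contribute to $c_0,\ldots,c_q$. Each of these coefficients is therefore a linear combination of the features of order $q$, with weights that depend only on $\kappa$ and $y''$. We take $\ell=c_0+\dots+c_q$.
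\end{IEEEproof}

The combination $\ell$ never has to be computed. Its existence means that a weighted family of points $y'$ with a common signature can be replaced by a smaller one with the same feature sums, whatever $y''$ turns out to be.

\begin{lemma}
\label{lem:counts}
Let $P$ be rational, and let a decomposition of $U$ of rank at most $r$ be given. For each $u\in U$, let $\mathcal{C}_u\subseteq\{0,1,\ldots\}$ contain all or none of the integers from some $m_u\geq1$ onwards. Let $n$ be the binary length of $P$ plus $\sum_um_u$. Then the total probability of the trajectories with $\nu_u\in\mathcal{C}_u$ for all $u$ can be computed within $2^{-b}$ in deterministic time $(n+b)^{\mathcal{O}(r+1)}$.
\end{lemma}

\begin{IEEEproof}
In this proof, ``polynomial'' means at most $(n+b)^{\mathcal{O}(1)}$ with an absolute exponent. All measures are signed and finitely supported, and $\|\mu\|$ is the sum of the absolute values of the weights of $\mu$.

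\emph{(i) The leaves.} Let $\eta$ be the largest power of $2$ with
\begin{equation*}
(2n)^{n+1}\eta\leq\epsilon\equiv2^{-b}/(4n).
\end{equation*}
Fix $u$, write $m=m_u$, and let $\chi$ be the indicator of $\mathcal{C}_u$. There is a unique measure $\mu^0$ on $\{0,\eta,\ldots,(m-1)\eta\}$ with
\begin{equation*}
\int y^j\,d\mu^0=\chi(j)-\chi(m)\qquad(0\leq j<m).
\end{equation*}
The weight of a point is the integral of its Lagrange interpolation polynomial, whose coefficients have absolute sum at most $(2/\eta)^{m-1}$. So $\|\mu^0\|\leq m(2/\eta)^{m-1}$, and for $j\geq m$,
\begin{equation*}
\Bigl|\int y^j\,d\mu^0\Bigr|\leq\|\mu^0\|(m\eta)^m\leq(2m)^{m+1}\eta\leq\epsilon.
\end{equation*}
Let $\mu_u$ be $\mu^0$ plus an atom of weight $\chi(m)$ at $1$. Its $j$th moment is within $\epsilon$ of $\chi(j)$ for every $j\geq0$. Hence the integral of $Z$ against $\bigotimes_u\mu_u$ differs from the required probability by at most $(1+\epsilon)^n-1\leq2^{-b-1}$.

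\emph{(ii) The inner nodes.} Put $\Omega_W=\prod_{u\in W}\max(\|\mu_u\|,m_u+1)$, and let $q$ be the least integer with
\begin{equation}
\label{eq:q}
11\,n\,\Omega_U\,(5/6)^q\leq2^{-b-1}.
\end{equation}
Both $\log\Omega_U$ and $q$ are polynomial. Going up the tree, we construct a measure $\mu_W$ on $[0,1]^W$ for each node $W$.

If $W$ has children $W_1$ and $W_2$, form $\mu=\mu_{W_1}\otimes\mu_{W_2}$. Group its atoms by signature and by the sign of their weight. In each group, choose new weights of that sign which preserve the integral of every feature of order $q$, and of which at most $(2q+2)^{r+2}$ are nonzero. They exist by \eqref{eq:features} and Carath\'eodory's theorem for cones. Up to sign, they are a basic solution of a feasible rational linear program, so they can be found in time polynomial in the size of that program~\cite{Sch}. Round them towards zero to multiples of $2^{-q}$, and call the resulting measure $\mu_W$.

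Since $1$ is a feature, reweighting preserves the mass of each group. No atom is added, and rounding does not increase the norm. By induction, $\mu$ and $\mu_W$ have norm at most $\Omega_W$ and at most $\Omega_W$ atoms. Applying Lemma~\ref{lem:approx} to each group, before and after reweighting, we get for every $y''$
\begin{equation*}
\Bigl|\int Z(\cdot,y'')\,d(\mu-\mu_W)\Bigr|\leq\bigl(10(5/6)^q+2^{-q}\bigr)\Omega_W.
\end{equation*}

At any stage, the highest nodes already treated partition $U$. Consider the integral of $Z$ against the product of their measures. By the last inequality, treating one more node changes it by at most $11(5/6)^q\Omega_U$. There are fewer than $n$ inner nodes. By \eqref{eq:q} and part (i), the output $\int Z\,d\mu_U$ is within $2^{-b}$ of the required probability.

\emph{(iii) The running time.} Every atom lies in a product of the supports of the $\mu_u$, so its coordinates have polynomial binary length. By Lemma~\ref{lem:factor}, the same holds for $\Xi(y')$ and $\lambda(y')$, and hence for each feature. In particular, there is a polynomial $q'$ such that every nonzero $\lambda_i(y')$ exceeds $2^{-q'}$.

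The signature of an atom is therefore determined by which of the inequalities $\lambda_i>2^{-j}$ hold, for $i\in R$ and $1\leq j\leq q'$. The vector $\lambda(y')=A\Xi(y')B\vect1$ lies in the column space of $A$, which has dimension at most $r+2$. In a space of dimension $k$, any $h$ half-spaces produce at most $\sum_{i\leq k}\binom hi\leq(h+1)^k$ membership patterns. It follows that $\mu_W$ has at most
\begin{equation*}
2\,(|R|q'+1)^{r+2}(2q+2)^{r+2}=(n+b)^{\mathcal{O}(r+1)}
\end{equation*}
atoms. Its weights are multiples of $2^{-q}$ bounded by $\Omega_U$, so they have polynomial length.

The features of an atom are obtained by evaluating at most $2^{r+2}$ minors and by expanding products of at most $q$ linear forms in at most $r+2$ variables. Forming the product measures, computing their features, solving the linear programs and evaluating the final sum thus all take time $(n+b)^{\mathcal{O}(r+1)}$.
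\end{IEEEproof}

\subsection{The Entropy Conditional on Batches}
We return to the stochastic matrix $P$ of Section~\ref{sec:model} and prove our main result.

\begin{theorem}
\label{thm:main}
Let $P$ be the rational transition matrix of a finite MC in which $d$ can be reached from every other state. Let $\Lambda$ be a sequence of batches, and suppose that each label set $U_k$ is given with a decomposition of rank at most $r$. Let $n$ be the binary length of $P$ plus $l$. For every $b\geq1$, a deterministic algorithm decides whether $\alpha>0$ and, if so, computes $H_{sd|\Lambda}$ within $2^{-b}$, in time
\begin{equation*}
(n+b)^{\mathcal{O}(r+1)}.
\end{equation*}
The constant in the exponent is absolute.
\end{theorem}

\begin{IEEEproof}
\emph{(i) Matching probabilities.} Let $P'$ be either $P$ or a matrix obtained from $P$ by decreasing one entry to a nonnegative rational value. Let $\alpha(P')$ be the total $P'$-probability of the matching trajectories. We first show how to approximate it.

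Put $U_0=\{s\}$. For $u\in U_{k-1}$ and $v\in U_k$, consider the paths in $V$ from $u$ to $v$ that, after time $0$, visit $v$ exactly $m_k(v)$ times and every other $v'\in U_k$ at least $m_k(v')$ times. Let $F_k(u,v)$ be their total $P'$-probability. These are exactly the paths on whose last step the scan completes batch $k$, having started that batch at $u$. So $F_k$ is substochastic, and Lemma~\ref{lem:scan} gives
\begin{equation}
\label{eq:product}
\alpha(P')=F_1F_2\cdots F_L\,\vect g,
\end{equation}
where $\vect g$ lists the $P'$-probabilities of reaching $d$ from the states of $U_L$. The vector $\vect g$ is found exactly from a linear system.

To obtain $F_k(u,v)$, modify $P'$ as follows. Create a new initial state with the outgoing transitions of $u$. Then halve row $v$, delete all transitions into $d$, and add a transition from $v$ to $d$ of probability $1/2$. The resulting matrix $P''$ is substochastic. Its trajectories are the paths from $u$ to $v$, followed by a step to $d$. If such a path visits $v$ exactly $m$ times after time $0$, the trajectory has $2^{-m}$ times the $P'$-probability of the path.

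Hence $2^{-m_k(v)}F_k(u,v)$ is the probability computed in Lemma~\ref{lem:counts} for $P''$ and $U_k$, with $\mathcal{C}_v=\{m_k(v)\}$ and $\mathcal{C}_{v'}=\{j:j\geq m_k(v')\}$ for $v'\neq v$. On $V$, the matrix $P''$ is entrywise at most $Q$ and differs from it in at most two rows. So its spectral radius is less than one, and by \eqref{eq:resolvent} the given decomposition has rank at most $r+4$ for $P''$.

If each $F_k(u,v)$ is known within $\epsilon$, the error in \eqref{eq:product} is at most $(1+n\epsilon)^L-1$. Thus, whenever $b'$ and the length of $P'$ are polynomial in $n+b$, we can compute $\alpha(P')$ within $2^{-b'}$ in time $(n+b)^{\mathcal{O}(r+1)}$.

\emph{(ii) Two bounds.} Let $p_0\geq2^{-n}$ be the least positive entry of $P$. Suppose that $\alpha>0$, and take a shortest matching trajectory of positive probability. Its $l$ marking times cut it into $l+1$ pieces. No piece repeats a state after its starting time, since erasing the loop would leave a shorter matching trajectory. Therefore
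\begin{equation}
\label{eq:lower}
\alpha\geq p_0^{(l+1)N}.
\end{equation}
In particular, part (i) decides whether $\alpha>0$.

From any state of $V$, the chain reaches $d$ within $N$ steps with probability at least $p_0^N$. Comparison with a geometric variable gives
\begin{equation}
\label{eq:moment}
\mathbb{E}[\tau^2]\leq2N^2p_0^{-2N}.
\end{equation}

\emph{(iii) The entropy.} Let $\nu_{ij}(t)$ count the transitions from $i$ to $j$ in $t$, and put $\bar\nu_{ij}=\sum_{t\in\mathcal{T}^\Lambda_{sd}}p(t)\nu_{ij}(t)$. Then
\begin{equation}
\label{eq:beta}
\beta=-\sum_{i,j:\,P_{ij}>0}\bar\nu_{ij}\log P_{ij}.
\end{equation}
For $0<\delta<1$, let $P^{ij}$ be $P$ with its $(i,j)$ entry multiplied by $1-\delta$. This multiplies $p(t)$ by $(1-\delta)^{\nu_{ij}(t)}$. Every integer $\nu\geq0$ satisfies $0\leq\nu-(1-(1-\delta)^\nu)/\delta\leq\delta\nu^2$, so
\begin{equation}
\label{eq:difference}
\Bigl|\bar\nu_{ij}-\frac{\alpha(P)-\alpha(P^{ij})}\delta\Bigr|\leq\delta\,\mathbb{E}[\tau^2].
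\end{equation}

By \eqref{eq:lower} and \eqref{eq:moment}, the numbers $1/\alpha$, $\mathbb{E}[\tau^2]$, $\bar\nu_{ij}$ and $\beta$ are all at most $2^{n^{\mathcal{O}(1)}}$. Hence \eqref{eq:H} and \eqref{eq:beta} give $H_{sd|\Lambda}$ within $2^{-b}$ once $\alpha$, the $\bar\nu_{ij}$ and the logarithms are known within $2^{-b_1}$, for a suitable $b_1=b+n^{\mathcal{O}(1)}$. Using \eqref{eq:moment}, choose $\delta=2^{-b_1-n^{\mathcal{O}(1)}}$ so that the right side of \eqref{eq:difference} is at most $2^{-b_1-1}$. It then suffices to compute $\alpha(P)$ and each $\alpha(P^{ij})$ within $\delta2^{-b_1-2}$. This takes $\mathcal{O}(N^2)$ applications of part (i), each with polynomial precision.
\end{IEEEproof}

\begin{corollary}
\label{cor:cases}
Let $P$ be as in Theorem~\ref{thm:main}, and let $\Lambda$ be a sequence of batches with $\alpha>0$, for example an unordered set. Without any decomposition being supplied, $H_{sd|\Lambda}$ can be computed within $2^{-b}$
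\begin{enumerate}
\item in time polynomial in $n+b$, for each fixed $r$, if every $U_k$ has a decomposition of rank at most $r$;
\item in time polynomial in $n+b$, for each fixed $k_1$ and $k_2$, if $Q$ has the form described in Lemma~\ref{lem:examples};
\item in time $(n+b)^{\mathcal{O}(\sqrt N)}$, if the transition graph is planar.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The function $\rho$ is integer-valued, vanishes on $\emptyset$ and is invariant under complementation. It is submodular by the standard inequality for ranks of submatrices; see~\cite{OS1}. For any such function and fixed $r$, Oum and Seymour~\cite{OS2} find a branch-decomposition of width at most $r$, if one exists, in polynomial time with polynomially many evaluations. Rooting it at the midpoint of an edge gives a decomposition of rank at most $r$. This proves 1), and 2) follows from Lemma~\ref{lem:examples}. For 3), recursive use of the planar separator theorem~\cite{LT} gives a tree decomposition of width $\mathcal{O}(\sqrt N)$ in polynomial time, and we apply Lemma~\ref{lem:examples} with $Q_2=0$.
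\end{IEEEproof}

Case 2) includes chains in which every transition is possible. Examples are a chain that chooses its next state through a bounded number of latent classes, and a walk on a tree with random restarts. Case 3) improves on the $2^l$ ideals of Theorem~\ref{thm:exact} as soon as the set has many more than $\sqrt N\log(n+b)$ states.

\subsection{Algorithm}
The steps behind Theorem~\ref{thm:main} are collected below. The parameters $\delta$, $\eta$ and $q$ are those chosen in the proofs.

\medskip
\noindent\fbox{\begin{minipage}{0.95\columnwidth}
\begin{algorithmic}[1]
\REQUIRE $P$, $s$, $d$, batches with their decompositions and with $\alpha>0$, precision $b$
\ENSURE $H_{sd|\Lambda}$ within $2^{-b}$
\FOR{$P'=P$ and each $P'=P^{ij}$}
\FOR{each $k$, $u\in U_{k-1}$ and $v\in U_k$}
\STATE Build $P''$ and the leaf measures
\FOR{each inner node $W$, from the leaves up}
\STATE Form the product of its children's measures
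\STATE Group the atoms by signature and sign
\STATE Prune each group, keeping its feature sums, and round \COMMENT{Lemma~\ref{lem:counts}}
\ENDFOR
\STATE $F_k(u,v)\leftarrow2^{m_k(v)}\int Z\,d\mu_{U_k}$
\ENDFOR
\STATE Compute $\alpha(P')$ from \eqref{eq:product}
\ENDFOR
\STATE Compute $\beta$ from \eqref{eq:beta} and \eqref{eq:difference}
\RETURN $\log\alpha(P)+\beta/\alpha(P)$
\end{algorithmic}
\end{minipage}}
\medskip

\paragraph*{Removing the hypotheses}
For polynomial time, Theorem~\ref{thm:main} needs a bounded rank and an order made of batches. Unless $\mathrm{P}=\mathrm{NP}$, neither condition can simply be dropped. As in~\cite{Agh}, the reductions arrange for the shortest admissible walks to dominate.

\begin{proposition}
\label{prop:hard}
The following hold for rational chains, under polynomial-time Turing reductions.
(i)~Approximating $H_{sd|\Lambda}$ within one bit is NP-hard, even if $\Lambda$ is a set and the transition graph is planar.
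(ii)~Computing $H_{sd|\Lambda}$ within $2^{-b}$, with $b$ in unary, is \#P-hard for general patterns, even if the transition graph is a star.
\end{proposition}

\begin{IEEEproof}
Take a connected graph on $N\geq3$ vertices, with distinct vertices $s$ and $d$, and let $\epsilon=2^{-c}\leq1/(2N)$. Let $|t|$ be the length of a walk $t$. For $i\neq d$, let $\phi_i$ be the sum of $\epsilon^{|t|}$ over the walks from $i$ that stop on reaching $d$, and put $\phi_d=1$. These numbers are found from a rational linear system. Setting $P_{ij}=\epsilon\phi_j/\phi_i$ on each edge with $i\neq d$ defines a chain in which $p(t)=\epsilon^{|t|}/\phi_s$.

Suppose that some walk matches $\Lambda$. Let $\tau_0\leq(l+1)N$ be the least length of such a walk, and let $m$ be the number of matching walks of that length. Write $\bar\tau$ for the conditional mean of $\tau$, and $Z_0$ for the sum of $\epsilon^{|t|-\tau_0}$ over the matching walks. Then
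\begin{equation*}
H_{sd|\Lambda}=\log Z_0+c\,(\bar\tau-\tau_0).
\end{equation*}
Both $Z_0-m$ and $\bar\tau-\tau_0$ are nonnegative and at most
\begin{equation*}
\sum_{j\geq1}jN^{\tau_0+j}\epsilon^j\leq4N^{\tau_0+1}2^{-c}.
\end{equation*}
A value of $c$ polynomial in $N+l+b$ thus brings $H_{sd|\Lambda}$ within $2^{-b}$ of $\log m$, and $\bar\tau$ within $2^{-b}$ of $\tau_0$.

For (ii), take any partial order, and a star with centre $s$, one leaf for each element, and a further leaf $d$. The shortest matching walks visit each leaf once, so $m\leq l!$ is the number of linear extensions. It is determined by $\mathcal{O}(l\log l)$ binary places of the entropy, and computing it is \#P-hard~\cite{BW}.

For (i), let the graph be planar and let $\Lambda$ be the set of all vertices other than $s$ and $d$. The existence of a matching walk is a connectivity question, and $\tau_0=N-1$ if and only if there is a Hamiltonian path from $s$ to $d$. Take $b=2$ above, and replace $P$ by $(1-\delta)I+\delta P$ with $\delta=2^{-10N^3}$. This inserts independent geometric holding times, each of entropy $H_\delta\geq\log(1/\delta)=10N^3$, which do not affect matching. By the chain rule, the new conditional entropy is $H_{sd|\Lambda}+\bar\tau H_\delta$. Since $H_{sd|\Lambda}\leq N^3+1$, dividing a one-bit approximation by $H_\delta$ and rounding gives $\tau_0$. Letting $sd$ range over the edges decides whether the graph has a Hamiltonian cycle, which is NP-complete for planar graphs~\cite{GJT}.
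\end{IEEEproof}

\section{Conclusion}
We extended the theorem of Kafsi, Grossglauser and Thiran from sequences to partially ordered intermediate states, which include the unordered sets that they left open. The resulting expression is exact and needs only one inversion of size $N$. For sequences of batches in a rational chain, we showed that the entropy can be computed to any precision at a cost whose exponent is linear in the rank of the given decompositions, however many states are revealed. The uncertainty about a route given coarsely timed check-ins is therefore computable in polynomial time whenever that rank is bounded.

We have not optimized the constant in the exponent, and we do not claim that the linear dependence on the rank is optimal. It also remains open which partial orders, beyond those with bounded antichains and the sequences of batches, are tractable on chains of bounded rank.

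\end{document}
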